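\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of the Error Estimate for the Receding-Horizon Method
in Linear-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stabilizable and detectable linear-quadratic problems of parabolic type,
Breiten and Pfeiffer proved that the error of the Receding Horizon Control (RHC)
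method decays exponentially with the prediction horizon, provided that the
sampling time is large enough. We give a short proof of their theorem, with the
same assumptions, norms, and rates. The analysis of optimality systems in
weighted spaces, including its fixed-point argument, is replaced by the
combination of two classical tools: an energy identity and the Riccati
decoupling. No analysis of the value function is needed. A small additional
argument shows that the estimate holds for arbitrarily small sampling times, as
long as the prediction horizon exceeds a fixed threshold.
\end{abstract}

\noindent\textbf{Key words.} Receding horizon control, model predictive control,
optimality systems, Riccati equation, turnpike property.

\smallskip
\noindent\textbf{AMS subject classifications.} 49J20, 49N10, 93D15.

\section{Introduction}

\subsection{Context}

This article is concerned with the optimal control problem
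\begin{equation} \label{P} \tag{$P$}
\left\{
\begin{aligned}
& \inf_{\substack{y \in W(0,\bar T) \\ u \in L^2(0,\bar T;U)}}
J(u,y) := \int_0^{\bar T} \ell(y,u) \dd t
+ \tfrac12 \langle y(\bar T), Q y(\bar T) \rangle
+ \langle q, y(\bar T) \rangle, \\
& \text{subject to: } \dot y = Ay + Bu + f^\diamond, \quad y(0) = y_0,
\end{aligned}
\right.
\end{equation}
with running cost
\[
\ell(y,u) = \tfrac12 \|Cy\|_Z^2 + \langle g^\diamond, y \rangle
+ \tfrac{\alpha}{2} \|u\|_U^2 + \langle h^\diamond, u \rangle_U .
\]
All spaces are real Hilbert spaces, and $V \subset Y \subset V^*$ is a Gelfand
triple. The data are $A \in \cL(V,V^*)$, $B \in \cL(U,V^*)$, $C \in \cL(Y,Z)$,
$\alpha > 0$, $y_0, q \in Y$, $f^\diamond, g^\diamond \in V^*$,
$h^\diamond \in U$, and a self-adjoint positive semi-definite $Q \in \cL(Y)$.
The system is parabolic, stabilizable, and detectable, in the sense of
subsection~\ref{sub:assumptions}. We write $(\bar y, \bar u)$ for the solution
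to \eqref{P}, and $(y^\diamond, u^\diamond)$ and $p^\diamond$ for the solution
and the Lagrange multiplier of the static problem
\begin{equation} \label{eq:static}
\inf_{(y,u) \in V \times U} \ell(y,u),
\quad \text{subject to: } Ay + Bu + f^\diamond = 0.
\end{equation}

The RHC method approximates $(\bar y, \bar u)$ by a pair $(y_{RH}, u_{RH})$
built piece by piece. At each of the times $0, \tau, \dots, (N-1)\tau$, it solves
a problem with horizon $T$ and applies the resulting control for a duration
$\tau$. From time $N\tau$ on, it solves the remaining problem exactly. The main
theorem of Breiten and Pfeiffer \cite[Theorem 5.2]{BP} bounds the error for a
general class of terminal costs in the short problems. For the terminal cost
$\langle p^\diamond, y \rangle$, proposed in discrete time in \cite{ZF}, it gives
\begin{multline*}
\max \big( \|y_{RH} - \bar y\|_{W(0,\bar T)},
\|u_{RH} - \bar u\|_{L^2(0,\bar T;U)} \big) \\
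\le M e^{-\lambda(T-\tau)} \big( e^{-\lambda T} \|y_0 - y^\diamond\|_Y
+ e^{-\lambda(\bar T - (N\tau + T))} \|\tilde q\|_Y \big)
\end{multline*}
whenever $\tau_0 \le \tau \le T$ and the prediction intervals lie in
$[0,\bar T]$. Here $\tilde q = q - p^\diamond + Q y^\diamond$, and $\lambda$ is
any positive number below the decay rate of the infinite-horizon optimal closed
loop.

The proof in \cite{BP} rests on estimates for inhomogeneous optimality systems
in spaces with weights $1$, $e^{-\lambda t}$, and $e^{\lambda t}$. The last case
is the hardest: it takes a further family of spaces with mixed weights, and a
fixed-point argument for the composition of two solution maps. The proof
continues with a sensitivity analysis of the value function and with the
resolution of three recurrences.

Our aim is to prove the whole theorem (Theorem~\ref{thm:main} below) without
these tools. Let $\Pi$ solve the algebraic Riccati equation. Along a homogeneous
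optimality system with state $y$ and costate $p$, the variable $r = p - \Pi y$
decays backward in time at the rate $\lambda$. Hence only one vector, $r(T)$, has
to be estimated. Subtracting the infinite-horizon optimal solution leaves $r$
unchanged and reduces the initial state to zero, at the price of a term of order
$e^{-\lambda T}$ in the terminal condition. An energy identity without any
weight then bounds $r(T)$.

The ingredients are known. The decoupling goes back at least to Wilde and
Kokotovi\'c \cite{WK} and is used in \cite{PZ,TZ,TZZ,BP}. The energy comparison
of finite- and infinite-horizon solutions is the argument of Porretta and Zuazua
\cite[Lemma 3.9]{PZ} and of Li and Guglielmi \cite[Lemma 15]{LG} for the
convergence of the Riccati operator. The comparison of two optimality systems on
each prediction interval, and the treatment of the static problem, are taken from
\cite{BP}. Veldman and Zuazua \cite{VZ} treat the RHC dynamics, in finite
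dimension, as a perturbation of the optimal closed loop, and our error equation
\eqref{eq:error} is in that spirit. Another approach to optimality systems, by
scaling and Neumann series, is due to Gr\"une, Schaller, and Schiela
\cite{GSS1,GSS2}; its rates are subject to a smallness condition. Our
contribution is to apply the energy comparison to $r(T)$ alone and to leave the
rest to the decoupling. This gives the rates of \cite{BP} directly.

Section~\ref{sec:os} contains the estimate for optimality systems, and
Section~\ref{sec:lq} derives the turnpike property from it. The theorem is proved
in Section~\ref{sec:rhc}. Section~\ref{sec:small}, which is not needed for that
proof, replaces the lower bound on $\tau$ by a lower bound on $T$.

\subsection{Vector spaces}

The symbol $\langle \cdot, \cdot \rangle$ stands for the scalar product of $Y$
and for the duality between $V^*$ and $V$. The space
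$W(0,T) = \{ y \in L^2(0,T;V) \mid \dot y \in L^2(0,T;V^*) \}$ is contained in
$C([0,T];Y)$ and carries the norm
\[
\|y\|_{W(0,T)} = \max \big( \|y\|_{L^2(0,T;V)}, \|\dot y\|_{L^2(0,T;V^*)},
\|y\|_{L^\infty(0,T;Y)} \big).
\]
For $y, p \in W(0,T)$, the function $\langle p, y \rangle$ is absolutely
continuous, with derivative
$\langle \dot p, y \rangle + \langle \dot y, p \rangle$.

We call $D \in \cL(V,V^*)$ \emph{parabolic} if, for some $c > 0$ and
$\delta \ge 0$,
\begin{equation} \label{eq:garding}
-\langle Dz, z \rangle \ge c \|z\|_V^2 - \delta \|z\|_Y^2
\quad \text{for all } z \in V.
\end{equation}
This property passes to $D^*$ and, by Young's inequality, to $D + L$ for every
$L \in \cL(Y,V^*)$. We use the following textbook facts on parabolic operators
(\cite[Chapter III]{Lions}, \cite[Chapters 3 and 5]{Tanabe}). The problem
$\dot z = Dz + f$, $z(0) = z_0$ has a unique solution in $W(0,T)$, which depends
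continuously on $(z_0,f) \in Y \times L^2(0,T;V^*)$. With the domain
$\cD(D) = \{ z \in V \mid Dz \in Y \}$, which is dense in $V$, the operator $D$
generates an analytic semigroup $e^{Dt}$ on $Y$, and $D^*$ generates the adjoint
semigroup. For $f \in L^2(0,T;Y)$, the solution is given by the
variation-of-constants formula.

\subsection{Assumptions} \label{sub:assumptions}

The standing assumptions are those of \cite{BP}.
\begin{itemize}
\item[(A1)] The operator $A$ is parabolic.
\item[(A2)] For some $F \in \cL(Y,U)$, the semigroup $e^{(A+BF)t}$ is
exponentially stable.
\item[(A3)] For some $K \in \cL(Z,Y)$, the semigroup $e^{(A-KC)t}$ is
exponentially stable.
\item[(A4)] The interpolation spaces $[\cD(A),Y]_{1/2}$ and $[\cD(A^*),Y]_{1/2}$
both equal $V$.
\end{itemize}
As in \cite{BP}, the rate $\lambda$ is defined through the classical theory of
the algebraic Riccati equation \cite[Theorems 2.2.1 and 2.2.2]{LT}: there is a
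unique self-adjoint positive semi-definite $\Pi \in \cL(Y,V) \cap \cL(V^*,Y)$ with
\begin{equation} \label{eq:are}
A^* \Pi + \Pi A + C^* C - \tfrac1\alpha \Pi B B^* \Pi = 0,
\end{equation}
and the operator
\[
A_\pi = A + B F_\pi, \quad \text{where }
F_\pi = -\tfrac1\alpha B^* \Pi \in \cL(Y,U),
\]
generates an exponentially stable semigroup $S(t)$. Equation \eqref{eq:are} holds
as an identity of bilinear forms on $\cD(A)$, hence on $V$ by density. Since
$A_\pi^* = A^* - \frac1\alpha \Pi B B^*$, it can be rewritten as
\begin{equation} \label{eq:decouple}
A_\pi^* (p - \Pi y) = A^* p + C^* C y
+ \Pi \big( Ay - \tfrac1\alpha B B^* p \big)
\quad \text{for all } y, p \in V.
\end{equation}

We fix any $\lambda$ with
$0 < \lambda < -\sup \{ \operatorname{Re} \mu \mid \mu \in \sigma(A_\pi) \}$, and
any bounded set $\cQ \subset \cL(Y)$ of self-adjoint positive semi-definite
operators. We always take $Q \in \cQ$. The letter $M$ denotes positive constants
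that depend only on the spaces, on $A$, $B$, $C$, $\alpha$, $\lambda$, and on a
bound for $\cQ$. The growth bound of an analytic semigroup equals the spectral
bound of its generator \cite[Corollary IV.3.12]{EN}, so that
\begin{equation} \label{eq:decay}
\|S(t)\|_{\cL(Y)} = \|S(t)^*\|_{\cL(Y)} \le M e^{-\lambda t}
\quad \text{for all } t \ge 0.
\end{equation}

\section{Linear optimality systems} \label{sec:os}

For $(y,u,p) \in W(0,T) \times L^2(0,T;U) \times W(0,T)$, let
\[
\cH(y,u,p) = \big( \dot y - Ay - Bu, \ -\dot p - A^* p - C^* C y, \
\alpha u + B^* p \big).
\]
The only system that we have to estimate is the homogeneous one, with parameters
$(x,T,Q,w)$:
\begin{equation} \label{OS} \tag{$OS$}
y(0) = x, \qquad \cH(y,u,p) = 0, \qquad p(T) - Q y(T) = w.
\end{equation}

\begin{theorem} \label{thm:os}
Let $T > 0$, $Q \in \cQ$, and $x, w \in Y$. Then \eqref{OS} has a unique
solution, and for all $s \in [0,T]$,
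\begin{align}
\|p(s) - \Pi y(s)\|_Y + \|u - F_\pi y\|_{L^2(0,s;U)}
& \le M e^{-\lambda(T-s)} \big( e^{-\lambda T} \|x\|_Y + \|w\|_Y \big),
\label{eq:os_u} \\
\|y(s)\|_Y
& \le M \big( e^{-\lambda s} \|x\|_Y + e^{-\lambda(T-s)} \|w\|_Y \big).
\label{eq:os_y}
\end{align}
\end{theorem}

The solution is linear in $(x,w)$. Following \cite{BP}, we define two operators by
\begin{equation} \label{eq:PiG}
p(0) = \Pi(T,Q) x + G(T,Q) w,
\end{equation}
with $\Pi(0,Q) = Q$ and $G(0,Q) = I$. The case $s = 0$ of \eqref{eq:os_u} gives
\begin{equation} \label{eq:PiG_bounds}
\|\Pi(T,Q) - \Pi\|_{\cL(Y)} \le M e^{-2\lambda T}, \qquad
\|G(T,Q)\|_{\cL(Y)} \le M e^{-\lambda T}.
\end{equation}

\begin{remark}
For $Q = 0$, $w = 0$, and $B \in \cL(U,Y)$, the energy argument in Step~2 of the
proof below is found in \cite[Lemma 15]{LG}. There the costate is then estimated
by stabilizability, which leads to one factor $e^{-\lambda T}$ in the first bound
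of \eqref{eq:PiG_bounds}. The decoupling supplies the second factor.
\end{remark}

\subsection{Two classical lemmas}

We include the proofs for completeness.

\begin{lemma} \label{lem:stable}
Let $D$ be one of the operators $A_\pi$, $A_\pi^*$, and $A - KC$. If $T > 0$ and
$z \in W(0,T)$ satisfies $\dot z = Dz + f$, then
\[
\|z\|_{W(0,T)} \le M \big( \|z(0)\|_Y + \|f\|_{L^2(0,T;V^*)} \big).
\]
\end{lemma}

\begin{proof}
Each of these operators satisfies \eqref{eq:garding} and generates an
exponentially stable semigroup. With $D - \delta I$ in place of $D$, the estimate
follows from
$\frac12 \frac{\mathrm d}{\mathrm dt} \|z\|_Y^2 + c \|z\|_V^2
\le \|f\|_{V^*} \|z\|_V$ and from the equation. In particular, it holds for the
solution to $\dot z_1 = (D - \delta I) z_1 + f$, $z_1(0) = z(0)$. Now
$z(t) = z_1(t) + \delta \int_0^t e^{D(t-s)} z_1(s) \dd s$, so Young's convolution
inequality gives $\|z\|_{L^2(0,T;Y)} \le M \|z_1\|_{L^2(0,T;Y)}$. We conclude by
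applying the first case to $\dot z = (D - \delta I) z + (f + \delta z)$.
\end{proof}

\begin{lemma} \label{lem:oc}
Problem \eqref{P} has a unique solution $(\bar y, \bar u)$. With its costate
$\bar p$, it forms the unique solution to
\begin{equation} \label{eq:oc}
\bar y(0) = y_0, \quad
\cH(\bar y, \bar u, \bar p) = (f^\diamond, g^\diamond, -h^\diamond), \quad
\bar p(\bar T) - Q \bar y(\bar T) = q.
\end{equation}
Every feasible pair $(y,u)$ satisfies
\begin{equation} \label{eq:gap}
J(u,y) - J(\bar u, \bar y) \le M \max \big( \|y - \bar y\|_{W(0,\bar T)},
\|u - \bar u\|_{L^2(0,\bar T;U)} \big)^2.
\end{equation}
\end{lemma}

\begin{proof}
As a function of $u$, the cost is quadratic, continuous, and strongly convex. It
thus has a unique critical point, which is its minimizer. Let $(y,u)$ and
$(y+z,u+k)$ be feasible, and let $p$ solve
$-\dot p = A^* p + C^* C y + g^\diamond$, $p(\bar T) = Q y(\bar T) + q$. Expanding
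$J$ and integrating the derivative of $\langle p, z \rangle$, we find
\begin{align*}
J(u+k,y+z) - J(u,y) = {}
& \int_0^{\bar T} \langle \alpha u + B^* p + h^\diamond, k \rangle_U \dd t \\
& + \frac12 \int_0^{\bar T} \big( \|Cz\|_Z^2 + \alpha \|k\|_U^2 \big) \dd t
+ \frac12 \langle z(\bar T), Q z(\bar T) \rangle.
\end{align*}
Hence $u$ is critical if and only if $\alpha u + B^* p = -h^\diamond$. At the
critical point only the quadratic terms remain, which gives \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:os}}

\begin{proof}
Existence and uniqueness follow from Lemma~\ref{lem:oc} with
$(f^\diamond, g^\diamond, h^\diamond) = 0$. Set
\[
r = p - \Pi y \in W(0,T), \qquad v = u - F_\pi y = -\tfrac1\alpha B^* r.
\]

\emph{Step 1:} reduction to $r(T)$.
By \eqref{eq:decouple}, $A_\pi^* r = -\dot p + \Pi \dot y = -\dot r$, so
$r(s) = S(T-s)^* r(T)$. Lemma~\ref{lem:stable}, applied backward from time $s$,
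gives $\|r\|_{L^2(0,s;V)} \le M \|r(s)\|_Y$. With \eqref{eq:decay}, we obtain
\begin{equation} \label{eq:step1}
\|r(s)\|_Y + \|v\|_{L^2(0,s;U)} \le M e^{-\lambda(T-s)} \|r(T)\|_Y.
\end{equation}

\emph{Step 2:} estimate of $r(T)$.
Let $y_\infty(t) = S(t) x$. We have
$\cH(y_\infty, F_\pi y_\infty, \Pi y_\infty) = 0$, the adjoint equation being
\eqref{eq:decouple} for the pair $(y_\infty, \Pi y_\infty)$. Therefore
\[
(\hat y, \hat u, \hat p) = (y,u,p) - (y_\infty, F_\pi y_\infty, \Pi y_\infty)
\]
solves \eqref{OS} with parameters $(0,T,Q,\hat w)$, where
$\hat w = w + (Q - \Pi) S(T) x$. The three equations yield the energy identity
\[
\frac{\mathrm d}{\mathrm dt} \langle \hat p, \hat y \rangle
= -\|C \hat y\|_Z^2 - \alpha \|\hat u\|_U^2.
\]
Since $\hat y(0) = 0$ and $Q$ is positive semi-definite, it follows that
\[
E := \int_0^T \big( \|C \hat y\|_Z^2 + \alpha \|\hat u\|_U^2 \big) \dd t
= -\langle Q \hat y(T) + \hat w, \hat y(T) \rangle
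\le \|\hat w\|_Y \|\hat y(T)\|_Y.
\]
On the other hand, Lemma~\ref{lem:stable} applied to
$\dot{\hat y} = (A - KC) \hat y + KC \hat y + B \hat u$ gives
$\|\hat y(T)\|_Y^2 \le M E$. Hence $\|\hat y(T)\|_Y \le M \|\hat w\|_Y$. As
$r = \hat p - \Pi \hat y$, we arrive at
\[
\|r(T)\|_Y = \|(Q - \Pi) \hat y(T) + \hat w\|_Y \le M \|\hat w\|_Y
\le M \big( e^{-\lambda T} \|x\|_Y + \|w\|_Y \big).
\]
Together with \eqref{eq:step1}, this is \eqref{eq:os_u}.

\emph{Step 3:} estimate of the state.
We also have $\dot{\hat y} = A_\pi \hat y + Bv$. By Lemma~\ref{lem:stable},
\[
\|y(s)\|_Y \le \|S(s) x\|_Y + M \|v\|_{L^2(0,s;U)}.
\]
Estimate \eqref{eq:os_y} follows from \eqref{eq:decay} and \eqref{eq:os_u}, because
$2T - s \ge s$.
\end{proof}

\section{Linear-quadratic problems} \label{sec:lq}

We first check that the steady state appearing in the main theorem is well
defined.

\begin{lemma} \label{lem:static}
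There is a unique
$(y^\diamond, u^\diamond, p^\diamond) \in V \times U \times V$ which, as a constant
function of time, satisfies
$\cH(y^\diamond, u^\diamond, p^\diamond) = (f^\diamond, g^\diamond, -h^\diamond)$.
The pair $(y^\diamond, u^\diamond)$ is the unique solution to \eqref{eq:static}.
\end{lemma}

\begin{proof}
Since $0 \notin \sigma(A_\pi)$, the map $A_\pi \colon V \to V^*$ is injective and
its range contains $Y$. By the Lax--Milgram lemma, for $\delta$ large, every
element of $V^*$ has the form $\delta z - A_\pi z$ with $z \in V$, and so belongs
to this range. Thus $A_\pi$ and $A_\pi^*$ are isomorphisms from $V$ to $V^*$.
Eliminate $u^\diamond = -\frac1\alpha (B^* p^\diamond + h^\diamond)$ and set
$r^\diamond = p^\diamond - \Pi y^\diamond$. By \eqref{eq:decouple}, the system is
equivalent to
\[
A_\pi^* r^\diamond
= \Pi \big( \tfrac1\alpha B h^\diamond - f^\diamond \big) - g^\diamond, \qquad
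A_\pi y^\diamond = \tfrac1\alpha B (B^* r^\diamond + h^\diamond) - f^\diamond,
\]
which has exactly one solution. Finally, if $Az + Bk = 0$, then
\[
\ell(y^\diamond + z, u^\diamond + k) - \ell(y^\diamond, u^\diamond)
= \tfrac12 \|Cz\|_Z^2 + \tfrac\alpha2 \|k\|_U^2.
\]
This vanishes only if $k = 0$ and $(A - KC) z = 0$, in which case $z = 0$ by (A3).
\end{proof}

Recall that $\tilde q = q - p^\diamond + Q y^\diamond$. The next statement recovers
the turnpike estimate for the state and the costate formula of
\cite[Section 4]{BP}.

\begin{corollary} \label{cor:turnpike}
For all $t \in [0,\bar T]$,
\begin{gather}
\|\bar y(t) - y^\diamond\|_Y \le M \big( e^{-\lambda t} \|y_0 - y^\diamond\|_Y
+ e^{-\lambda(\bar T - t)} \|\tilde q\|_Y \big), \label{eq:turnpike} \\
\bar p(t) = \Pi(\bar T - t, Q) (\bar y(t) - y^\diamond)
+ G(\bar T - t, Q) \tilde q + p^\diamond. \label{eq:costate}
\end{gather}
\end{corollary}

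\begin{proof}
The triple $(\bar y - y^\diamond, \bar u - u^\diamond, \bar p - p^\diamond)$,
restricted to $(t,\bar T)$ and shifted in time, solves \eqref{OS} with parameters
$(\bar y(t) - y^\diamond, \bar T - t, Q, \tilde q)$. So \eqref{eq:costate} is the
definition \eqref{eq:PiG}, or the terminal condition if $t = \bar T$. Estimate
\eqref{eq:turnpike} is \eqref{eq:os_y} for the triple on $(0,\bar T)$.
\end{proof}

\section{Error estimate for the RHC algorithm} \label{sec:rhc}

The terminal costs of \cite{BP} are built from an element $\tilde p \in Y$ and two
maps $\tilde\Pi, \tilde G \colon [0,\infty) \to \cL(Y)$. For $t \le \bar T$, let
\[
\phi(t,y) = \tfrac12 \langle y - y^\diamond,
\tilde\Pi(\bar T - t)(y - y^\diamond) \rangle
+ \langle \tilde G(\bar T - t) \tilde q + \tilde p, y \rangle.
\]
We say that $(\tau,T,N)$, with $N$ a nonnegative integer, is \emph{admissible} if
\[
0 < \tau \le T \le \bar T \quad \text{and} \quad (N-1)\tau + T \le \bar T.
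\]
The second condition says that all terminal costs called by the algorithm are
defined, and it implies $N\tau \le \bar T$. We write $t_n = n\tau$.

\begin{algo}[Receding-Horizon method]
Let $(\tau,T,N)$ be admissible and set $y_{RH}(0) = y_0$.
\begin{enumerate}
\item For $n = 0, \dots, N-1$, minimize
$\int_{t_n}^{t_n + T} \ell(y,u) \dd t + \phi(t_n + T, y(t_n + T))$ subject to
$\dot y = Ay + Bu + f^\diamond$ and $y(t_n) = y_{RH}(t_n)$. Let $(y_{RH}, u_{RH})$
equal the minimizer on $(t_n, t_{n+1}]$.
\item On $(t_N, \bar T]$, let $(y_{RH}, u_{RH})$ be the solution to \eqref{P} posed
on that interval, with initial state $y_{RH}(t_N)$.
\end{enumerate}
\end{algo}

\begin{hypothesis} \label{hyp}
We have $\tilde\Pi(t) \in \cQ$ for all $t \ge 0$, and
$\sup_{t \ge 0} e^{\lambda t} \|\tilde G(t)\|_{\cL(Y)} < \infty$.
\end{hypothesis}

As the bounded set $\cQ$ is arbitrary, this is \cite[Hypothesis 5.1]{BP}. Up to a
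time shift and an additive constant, each problem in the algorithm has the form
\eqref{P}, so Lemma~\ref{lem:oc} applies to it. The quantities
\begin{align*}
\|\tilde\Pi - \Pi\|_\infty
& = \sup_{t \ge 0} \|\tilde\Pi(t) - \Pi(t,Q)\|_{\cL(Y)}, \\
\|\tilde G - G\|_{\infty,\lambda}
& = \sup_{t \ge 0} e^{\lambda t} \|\tilde G(t) - G(t,Q)\|_{\cL(Y)}
\end{align*}
are finite by \eqref{eq:PiG_bounds}. We set
\[
K_1 = \|\tilde\Pi - \Pi\|_\infty \|y_0 - y^\diamond\|_Y, \qquad
K_2 = \big( \|\tilde\Pi - \Pi\|_\infty + \|\tilde G - G\|_{\infty,\lambda} \big)
\|\tilde q\|_Y.
\]

\begin{theorem}[{Breiten and Pfeiffer \cite[Theorem 5.2]{BP}}] \label{thm:main}
Assume \textup{(A1)--(A4)} and Hypothesis~\ref{hyp}. There are constants
$\tau_0 > 0$ and $M > 0$ such that, for every admissible $(\tau,T,N)$ with
$\tau \ge \tau_0$,
\begin{multline} \label{eq:main1}
\max \big( \|y_{RH} - \bar y\|_{W(0,\bar T)},
\|u_{RH} - \bar u\|_{L^2(0,\bar T;U)} \big) \\
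\le M e^{-\lambda(T-\tau)} \big( e^{-\lambda T} K_1
+ e^{-\lambda(\bar T - (N\tau + T))} K_2 + N \|\tilde p - p^\diamond\|_Y \big)
\end{multline}
and
\begin{multline} \label{eq:main2}
J(u_{RH}, y_{RH}) - J(\bar u, \bar y) \\
\le M e^{-2\lambda(T-\tau)} \big( e^{-\lambda T} K_1
+ e^{-\lambda(\bar T - (N\tau + T))} K_2 + N \|\tilde p - p^\diamond\|_Y \big)^2.
\end{multline}
Neither constant depends on $(y_0, f^\diamond, g^\diamond, h^\diamond, q)$,
$Q \in \cQ$, $\tilde p$, $\bar T$, $\tau$, $T$, or $N$.
\end{theorem}

\begin{remark}
The statement in the arXiv version of \cite{BP} prints the condition
$N\tau \le T$, while its algorithm asks for $N\tau \le \bar T$.
Theorem~\ref{thm:main} covers every $N$ for which the algorithm is defined.
\end{remark}

\begin{remark}
Independence of $Q$ means uniformity on bounded sets, as in
\cite[Theorem 2.1]{BP}. No more is true. Take the scalar problem with $A = -1$,
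$B = \alpha = 1$, $C = 0$, and
$(y_0, f^\diamond, g^\diamond, h^\diamond, q) = 0$. Choose
$\tilde\Pi = \tilde G = 0$, $\tilde p = 1$, $N = 1$, $T = \tau$, and
$\bar T = \tau + 1/Q$. Then $\bar u = 0$, and the right-hand side of
\eqref{eq:main1} equals $M$. With $\gamma(t) = (1 - e^{-2t})/2$, the optimality
conditions give $y_{RH}(\tau) = -\gamma(\tau)$ and
\[
\|u_{RH}\|_{L^2(\tau,\bar T)}
= \frac{Q \sqrt{\gamma(1/Q)}}{1 + Q \gamma(1/Q)} \, e^{-1/Q} \gamma(\tau),
\]
which tends to infinity with $Q$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:gap}, it suffices to prove \eqref{eq:main1}. Set
$z = y_{RH} - \bar y$ and $v = u_{RH} - \bar u - F_\pi z$. On the whole interval
$(0,\bar T)$,
\begin{equation} \label{eq:error}
\dot z = A_\pi z + Bv, \qquad z(0) = 0.
\end{equation}
Lemma~\ref{lem:stable} therefore gives, for $0 < s \le \bar T$,
\begin{equation} \label{eq:reduction}
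\max \big( \|z\|_{W(0,s)}, \|u_{RH} - \bar u\|_{L^2(0,s;U)} \big)
\le M \|v\|_{L^2(0,s;U)},
\end{equation}
and only $v$ has to be estimated.

\emph{Step 1:} one iteration.
Let $0 \le n < N$ and $s_n = \bar T - (t_n + T) \ge 0$. The optimal triple
$(y,u,p)$ of iteration $n$ satisfies
$\cH(y,u,p) = (f^\diamond, g^\diamond, -h^\diamond)$ and
\[
p(t_n + T) = \tilde\Pi(s_n) \big( y(t_n + T) - y^\diamond \big)
+ \tilde G(s_n) \tilde q + \tilde p.
\]
Subtract $(\bar y, \bar u, \bar p)$ and use \eqref{eq:costate} at time $t_n + T$.
After a time shift, the difference solves \eqref{OS} with parameters
$(z(t_n), T, \tilde\Pi(s_n), w_n)$, where
\[
w_n = \big( \tilde\Pi(s_n) - \Pi(s_n,Q) \big)
\big( \bar y(t_n + T) - y^\diamond \big)
+ \big( \tilde G(s_n) - G(s_n,Q) \big) \tilde q + \tilde p - p^\diamond.
\]
Write $\eta = e^{-\lambda T} K_1 + e^{-\lambda(\bar T - (N\tau + T))} K_2$. By
\eqref{eq:turnpike},
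\begin{align}
\|w_n\|_Y
& \le M \big( e^{-\lambda(t_n + T)} K_1 + e^{-\lambda s_n} K_2 \big)
+ \|\tilde p - p^\diamond\|_Y \notag \\
& \le M \big( e^{-\lambda n\tau} + e^{-\lambda(N-n)\tau} \big) \eta
+ \|\tilde p - p^\diamond\|_Y. \label{eq:w}
\end{align}
Put $b_n = \|z(t_n)\|_Y$ for $n \le N$, and
$\varepsilon_n = e^{-\lambda(T-\tau)} \|w_n\|_Y$ for $n < N$.
Theorem~\ref{thm:os} with $s = \tau$ gives, with $M_0$ the constant of that theorem,
\begin{align}
\|v\|_{L^2(t_n,t_{n+1};U)}
& \le M_0 \big( e^{-\lambda T} b_n + \varepsilon_n \big), \label{eq:v_n} \\
b_{n+1} & \le M_0 \big( e^{-\lambda \tau} b_n + \varepsilon_n \big). \label{eq:b_n}
\end{align}
On $(t_N, \bar T)$, if this interval is not empty, the difference of the optimal
triples solves \eqref{OS} with parameters $(z(t_N), \bar T - t_N, Q, 0)$. Thus, by
\eqref{eq:os_u},
\begin{equation} \label{eq:v_N}
\|v\|_{L^2(t_N,\bar T;U)} \le M_0 b_N.
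\end{equation}

\emph{Step 2:} summation.
Choose $\tau_0 \ge 1$ with $M_0 e^{-\lambda \tau_0} \le \frac12$. Since $b_0 = 0$,
adding the inequalities \eqref{eq:b_n} gives
$\sum_{n \le N} b_n \le 2 M_0 \sum_{n < N} \varepsilon_n$. We now add
\eqref{eq:v_n} and \eqref{eq:v_N}, and sum the two geometric series in
\eqref{eq:w}, whose ratio is at most $e^{-\lambda}$:
\[
\|v\|_{L^2(0,\bar T;U)} \le M \sum_{n < N} \varepsilon_n
\le M e^{-\lambda(T-\tau)} \big( \eta + N \|\tilde p - p^\diamond\|_Y \big).
\]
By \eqref{eq:reduction}, this proves \eqref{eq:main1}.
\end{proof}

\section{Small sampling times} \label{sec:small}

The result of \cite{BP} does not cover small sampling times, as noted in
Remarks 5.3 and 5.4 of that article. In the proof above, $\tau_0$ enters only in
Step~2. If one sums squares instead, the error equation \eqref{eq:error} can take
the place of the recursion \eqref{eq:b_n}.

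\begin{theorem} \label{thm:small}
Assume \textup{(A1)--(A4)} and Hypothesis~\ref{hyp}. There are constants $T_0 > 0$
and $M > 0$, independent of the same data as in Theorem~\ref{thm:main}, such that
\eqref{eq:main1} and \eqref{eq:main2} hold for every admissible $(\tau,T,N)$ with
$T \ge T_0$. Moreover, the factor $N$ in front of $\|\tilde p - p^\diamond\|_Y$ can
be replaced by $\sqrt{N \min(\tau,1)}$.
\end{theorem}

\begin{proof}
We keep the notation and Step~1 of the previous proof. Let $\theta = \min(\tau,1)$
and $T \ge 2$. We may assume $N \ge 1$, since otherwise the error is zero.

\emph{Step 1:} a refinement of \eqref{eq:v_n}. We claim that
\begin{equation} \label{eq:v_n_small}
\|v\|_{L^2(t_n,t_{n+1};U)}^2
\le M \theta \big( e^{-2\lambda T} b_n^2 + \varepsilon_n^2 \big).
\end{equation}
For $\tau \ge 1$ this follows from \eqref{eq:v_n}. Let $\tau < 1$. By analyticity,
$S(1)^*$ maps $Y$ into $\cD(A_\pi^*) \subset V$, and it belongs to $\cL(Y,V)$ by
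the closed graph theorem. Let $r$ be the decoupled variable of the system
\eqref{OS} found at iteration $n$. For a.e.\ $t \in (0,\tau)$ we have
$v(t_n + t) = -\frac1\alpha B^* S(1)^* r(t+1)$. So \eqref{eq:os_u}, with
$s = t + 1 \le T$, gives
$\|v(t_n + t)\|_U \le M ( e^{-\lambda T} b_n + \varepsilon_n )$. Squaring and
integrating proves the claim.

\emph{Step 2:} summation. For $t \in (t_n, t_n + \theta)$,
\[
b_n^2 \le \|z(t)\|_Y^2
+ 2 \int_{t_n}^{t_{n+1}} \|\dot z(s)\|_{V^*} \|z(s)\|_V \dd s.
\]
Set $X = \|v\|_{L^2(0,t_N;U)}$. Integrating in $t$, summing over $n$, and using
\eqref{eq:reduction}, we get
$\theta \sum_{n < N} b_n^2 \le M \|z\|_{W(0,t_N)}^2 \le M X^2$. The sum of the
inequalities \eqref{eq:v_n_small} then gives
\[
X^2 \le M_1 e^{-2\lambda T} X^2 + M_1 \theta \sum_{n < N} \varepsilon_n^2,
\]
for a constant $M_1$ with the same dependence as $M$. Choose $T_0 \ge 2$ with
$M_1 e^{-2\lambda T_0} \le \frac12$. For $T \ge T_0$, the first term on the right is
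absorbed by the left-hand side. The second is estimated with \eqref{eq:w} and
\[
\theta \sum_{n \ge 0} e^{-2\lambda n\tau}
\le \theta \Big( 1 + \frac{1}{2\lambda\tau} \Big) \le 1 + \frac{1}{2\lambda}.
\]
The result is
\[
X \le M e^{-\lambda(T-\tau)}
\big( \eta + \sqrt{N\theta} \, \|\tilde p - p^\diamond\|_Y \big).
\]
Finally, $\|v\|_{L^2(t_N,\bar T;U)} \le M_0 b_N \le M X$ by \eqref{eq:v_N} and
\eqref{eq:reduction}. Both estimates now follow from \eqref{eq:reduction} with
$s = \bar T$ and from \eqref{eq:gap}.
\end{proof}

\section*{Conclusion}

For stabilizable and detectable parabolic linear-quadratic problems, the turnpike
property and the RHC error estimate of \cite{BP} both follow from one bound on the
terminal value of $p - \Pi y$. The same bound covers all sampling times
$\tau \in (0,T]$ once $T$ is large enough. The weighted estimates for
inhomogeneous systems in \cite[Theorem 2.1]{BP} are not needed for this purpose and
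have not been reproved here. Estimates of that kind remain useful for nonlinear
problems, as in \cite{KP}.

\end{document}
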